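# CONVERTING APPROXIMATE MINIMIZERS INTO ADMISSIBLE PROXIMAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact accelerated splitting methods often require approximate proximal points defined through the ε-subdifferential, whereas inner solvers usually control only objective values. For a convex function whose domain has diameter $D$, one approximate minimizer of precision $\eta$ is known to give such a point with precision $\sqrt{2\eta D}$. We ask what $n$ adaptive calls to the solver, all with the same tolerance in value, can achieve. If the solver returns a primal-dual pair with a small duality gap, the best precision is of order $\eta(D/\eta)^{2^{-n}}$. Hence $O(\log\log(D/\eta))$ calls remove the loss up to a constant. Our algorithm is optimal up to one call when $D\ge 11\eta$. If the solver returns only a primal point, the exponent of $D/\eta$ is $1/(n+1)$ when the step size may vary, and $1/2$ when it may not. The lower bounds concern deterministic procedures in dimension at least $2n+2$. Symmetric results hold for Lipschitz functions and dual solvers.

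**Key words.** convex optimization, inexact proximity operator, ε-subdifferential, duality gap, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Forward-backward methods minimize $F=f+g$, with $f$ convex and $\nabla f$ Lipschitz continuous, by repeatedly computing

$$\operatorname{prox}_{\lambda g}(y)=\operatorname*{argmin}_z\ \Phi_{y,\lambda}(z),\qquad \Phi_{y,\lambda}(z)=g(z)+\frac{\|z-y\|^2}{2\lambda}.$$

When an inner solver does this approximately, two notions of error are common. The first asks for an approximate minimizer:

$$\Phi_{y,\lambda}(z)\le\min\Phi_{y,\lambda}+\frac{\eta^2}{2\lambda}. \tag{1.1}$$

The second, which goes back to Lemaire [13], asks that

$$\frac{y-z}{\lambda}\in\partial_{\varepsilon^2/(2\lambda)}\,g(z). \tag{1.2}$$

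Following Villa, Salzo, Baldassarre and Verri [21], we call a point satisfying (1.2) *admissible with precision $\varepsilon$*.

The second notion suits the outer method. The accelerated scheme of [21] keeps its $1/k^2$ rate if $\varepsilon_k=O(k^{-q})$ with $q>3/2$, while the analysis of [19] under (1.1) needs $q>2$. However, (1.2) is harder to meet. If $\operatorname{dom}g$ has diameter at most $D$ and $\eta\le D$, then (1.1) implies (1.2) with

$$\varepsilon=\sqrt{2\eta D}, \tag{1.3}$$

by [21, Proposition 2.3]. Half of the correct digits are lost. The same square root appears in [21, Theorem 6.1], where a dual solver with rate $j^{-p}$ yields only the rate $j^{-p/2}$ for the stopping test.

Bound (1.3) uses the solver once. But the solver can be called again at other points, with no increase in accuracy, and its answers can be combined. We ask how much of the loss can be recovered in this way, and with how many calls.

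### 1.1. Main contributions

The answer depends on what the solver returns. For fixed $n$ and large $D/\eta$, the best precision that a deterministic procedure can guarantee with $n$ calls, in dimension at least $2n+2$, has the following order. Explicit bounds are in Theorem 2.2.

| Output of the solver | Step size | Best precision |
|---|---|---|
| primal point | fixed | $\eta\,(D/\eta)^{1/2}$ |
| primal point | free | $\eta\,(D/\eta)^{1/(n+1)}$ |
| primal-dual pair | fixed or free | $\eta\,(D/\eta)^{1/2^n}$ |

All three rows reduce to (1.3) for $n=1$.

The last row is our main result. Each further call takes the square root of the loss factor. For example, six calls give $\varepsilon=2\eta$ whenever $D/\eta\le4\cdot10^{11}$, and every $\varepsilon>\eta$ is reached after finitely many calls. The algorithm keeps one primal-dual pair and needs no values of $g$ or $g^*$. The same scalar recursion governs the algorithm and the lower bound. For $D\ge11\eta$ this determines the optimal number of calls up to one.

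The second row, applied to $g^*$, removes the square root in [21, Theorem 6.1] for Lipschitz $g$. It applies to any dual solver whose cost obeys a power law uniformly in the point at which it is called (Corollary 6.2).

### 1.2. Related work

Error criteria for proximal points are compared in [18, 21, 17, 2, 11]. These comparisons concern a single approximate point. Bundle methods [6] produce admissible points from subgradients, at a cost polynomial in $1/\varepsilon$. Another approach changes the outer method so that it accepts a primal-dual pair directly [15, 2, 3]. We change only the inner computation, so our results apply to any method that asks for (1.2), such as those in [21, 17, 14]. We know of no earlier conversion with a doubly logarithmic number of calls, and of no lower bound for the problem.

Several ingredients are classical. Convex combinations of ε-subgradients underlie the transportation formula [9, 4]. The argument with two half-spaces in Section 3 resembles Haugazeau's method, as used in [20]. The lower bounds use resisting oracles [16]; see [8] for an exact bound in smooth minimization.

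The algorithm of Section 5 is a form of recursive regularization [1, 7, 10]. The closest work there is by Carmon, Jambulapati, O'Carroll and Sidford [5], who extract an approximate dual solution from logarithmically many regularized primal solves. Section 5 obtains the stronger conclusion (1.2) and shows that the exponent is optimal.

### 1.3. Outline of the paper

Section 2 defines the model and states the main theorem. Section 3 gives the primal-dual conversion, and Section 4 proves its optimality. Section 5 treats primal solvers. Section 6 draws consequences for nested algorithms.

## 2. Solvers and conversions

### 2.1. The model

Let

$$Y(z,\xi)=g(z)+g^*(\xi)-\langle z,\xi\rangle=\sup_{x\in\operatorname{dom}g}\big\{g(z)-g(x)+\langle\xi,x-z\rangle\big\}\ge0$$

be the Fenchel–Young gap. Condition (1.2) says that $Y(z,(y-z)/\lambda)\le\varepsilon^2/(2\lambda)$.

For a center $u\in\mathcal H$ and a step $\mu>0$, the dual of $\Phi_{u,\mu}$ is

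$$\Psi_{u,\mu}(\xi)=g^*(\xi)+\frac\mu2\|\xi\|^2-\langle u,\xi\rangle .$$

One has $\min\Phi_{u,\mu}=-\min\Psi_{u,\mu}$, and the duality gap is

$$\Phi_{u,\mu}(z)+\Psi_{u,\mu}(\xi)=Y(z,\xi)+\frac{\|z+\mu\xi-u\|^2}{2\mu}. \tag{2.1}$$

**Definition 2.1.** *Let $\delta>0$. When called at $(u,\mu)$ with tolerance $\delta$,*

- *a* primal solver *returns some $z$ with $\Phi_{u,\mu}(z)\le\min\Phi_{u,\mu}+\delta$;*
- *a* dual solver *returns some $\xi$ with $\Psi_{u,\mu}(\xi)\le\min\Psi_{u,\mu}+\delta$;*
- *a* primal-dual solver *returns some $(z,\xi)$ for which (2.1) is at most $\delta$.*

Thus any method stopped by a duality gap test is a primal-dual solver. Admissibility requires in addition the exact relation $z+\lambda\xi=y$.

Fix $y,\lambda,\eta,D$. A *conversion* is a deterministic procedure that knows these data, makes $n$ adaptive calls, and outputs a point $\hat z$. Every call has the tolerance $\delta=\eta^2/(2\lambda)$, whatever its step.

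The conversion *has precision $\varepsilon$* if $\hat z$ satisfies (1.2) for every $g$ with $\operatorname{diam}\operatorname{dom}g\le D$ and every sequence of valid answers. Let $\varepsilon_n$ be the infimum of the precisions attainable with $n$ calls.

**Theorem 2.2.** *Let $n\ge1$, $\dim\mathcal H\ge2n+2$ and $\Lambda=D/\eta>8$.*

(i) *For a primal solver called only with step $\lambda$, one has $(\varepsilon_n/\eta)^2=2\Lambda$.*

(ii) *For a primal solver called with arbitrary steps,*
$$\frac{3}{8n}\Big[\big(\Lambda^2/2\big)^{1/(n+1)}-1\Big]\le\Big(\frac{\varepsilon_n}{\eta}\Big)^2\le(2n+1)\,\Lambda^{2/(n+1)}.$$

(iii) *For a primal-dual solver, called either with step $\lambda$ only or with arbitrary steps,*
$$2(\Lambda-7)^{2^{1-n}}-1\le\Big(\frac{\varepsilon_n}{\eta}\Big)^2\le2\Lambda^{2^{1-n}}+1.$$

*The upper bounds hold in every dimension.*

In (ii) the two bounds have the same exponent, but we do not determine the factor depending on $n$. In (iii) the constant is also sharp as $\Lambda\to\infty$.

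### 2.2. Normalization and duality

Replace $g$ by $x\mapsto\lambda\eta^{-2}g(y+\eta x)$. This sends $z,\xi,\mu$ to $(z-y)/\eta$, $\lambda\xi/\eta$, $\mu/\lambda$. It divides $\varepsilon$ and $D$ by $\eta$, and multiplies all gaps by $\lambda/\eta^2$. In Sections 3–5 we therefore assume

$$y=0,\qquad\lambda=\eta=1,\qquad\delta=\tfrac12,\qquad D=\Lambda .$$

A point $z$ is then admissible with precision $\varepsilon$ if and only if $Y(z,-z)\le\varepsilon^2/2$.

**Remark 1.** In this normalization, $z$ is admissible for $g$ exactly when $-z$ is admissible for $g^*$. A dual solver for $g$ at $(u,\mu)$ is a primal solver for $g^*$ at $(u/\mu,1/\mu)$. Primal-dual solvers correspond in the same way, with $z$ and $\xi$ exchanged.

Hence Theorem 2.2 also holds with dual solvers in place of primal ones, for the class defined by $\lambda\operatorname{diam}\operatorname{dom}g^*\le D$. The set $\operatorname{dom}g^*$ is bounded exactly when $g$ is finite and Lipschitz. This covers discrete total variation and overlapping group norms.

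## 3. Conversion from a primal-dual solver

Although $Y$ is not jointly convex, the function

$$h(z,\xi)=Y(z,\xi)+\tfrac14\|z+\xi\|^2=g(z)+g^*(\xi)+\tfrac14\|z-\xi\|^2 \tag{3.1}$$

is. We will drive the residual $z+\xi$ to zero by convex combinations, while keeping $h$ small.

A small residual can be cancelled by giving a small weight to an answer obtained far away in the opposite direction. The error in that answer is multiplied by the same small weight. The smaller the residual, the farther we can afford to go, and this produces quadratic convergence.

### 3.1. A scalar recursion

For $s>0$, let $\tau(s)=\sqrt s$ if $s\le1/4$, and $\tau(s)=s+1/4$ if $s\ge1/4$. Given $\varepsilon>1$, put $E=\varepsilon^2/2$ and

$$s_0=E-\tfrac12,\qquad t_k=\tau(s_k),\qquad s_{k+1}=s_k+t_k^2,\qquad R_k=\sqrt{s_k-s_0}. \tag{3.2}$$

Thus $R_0=0$ and $R_{k+1}^2=R_k^2+t_k^2$. Each $R_k$ depends continuously on $\varepsilon$.

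**Lemma 3.1.** *For $k\ge0$ and $n\ge1$ the following hold.*

a) $\displaystyle\max_{0\le\sigma\le1}\Big(\frac12-\frac{\sigma^2}4+t_k\sigma\Big)=E+R_k^2$, *with the maximum at* $\sigma_k=\min\{2t_k,1\}$.

b) $t_{k+1}\ge\sqrt2\,t_k$. *In particular,* $R_k\to\infty$.

c) $s_0^{2^{n-1}}\le R_n<(s_0+1)^{2^{n-1}}$, *and* $R_{k+1}\ge R_k^2$.

*Proof.* a) The maximum of $t_k\sigma-\sigma^2/4$ is $t_k^2$ if $t_k\le1/2$, and $t_k-1/4$ otherwise. In both cases it equals $s_k$, and $s_k+1/2=E+R_k^2$.

b) If $s_k\le1/4$, then $s_{k+1}=2s_k$, and we use $\tau(s)\ge\sqrt s$. Otherwise $t_{k+1}=t_k+t_k^2\ge\frac32t_k$.

c) Since $s^2\le\tau(s)^2\le s+s^2$, we have $s_k^2\le s_{k+1}$ and $s_{k+1}+1\le(s_k+1)^2$. Combine these with $R_{k+1}\ge t_k\ge s_k\ge R_k^2$ and $R_n^2<s_n+1$. □

### 3.2. The algorithm

For $k\ge1$ the algorithm stores a pair $(z_k,\xi_k)$, its residual $e_k=z_k+\xi_k$, and a number $H_k$. Set $w_0=0$, and $w_k=R_ke_k/\|e_k\|$ for $k\ge1$. Step $k\ge0$ reads

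$$
\left|\begin{aligned}
&(z',\xi')=\text{answer of the solver at center }-2w_k\text{ and step }1,\\
&e'=z'+\xi',\qquad H'=\tfrac12-\tfrac12\|e'+2w_k\|^2+\tfrac14\|e'\|^2,\\
&\theta\in\operatorname*{argmin}_{0\le\theta\le1}\ (1-\theta)H_k+\theta H'+R_{k+1}\|(1-\theta)e_k+\theta e'\|,\\
&(z_{k+1},\xi_{k+1},H_{k+1})=(1-\theta)(z_k,\xi_k,H_k)+\theta(z',\xi',H').
\end{aligned}\right. \tag{3.3}
$$

For $k=0$ we take $\theta=1$. If some $e_k$ vanishes, we keep the stored data unchanged from then on.

**Theorem 3.2.** *For every proper, lower semicontinuous convex $g$, every $\varepsilon>1$ and every $n\ge1$, algorithm (3.3) gives*

$$Y(z_n,\xi_n)+R_n\|z_n+\xi_n\|\le\frac{\varepsilon^2}2. \tag{3.4}$$

*If $\operatorname{diam}\operatorname{dom}g\le R_n$, then $z_n$ is admissible with precision $\varepsilon$. If $\operatorname{diam}\operatorname{dom}g^*\le R_n$, then so is $-\xi_n$.*

*Proof.* We prove by induction that, for $k\ge1$,

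$$h(z_k,\xi_k)\le H_k,\qquad H_k+R_k\|e_k\|\le E. \tag{3.5}$$

If $e_k=0$, these inequalities persist. Otherwise consider step $k\ge0$ and put $r=e'+2w_k$. By (2.1),

$$Y(z',\xi')+\tfrac12\|r\|^2\le\tfrac12 .$$

Hence $\|r\|\le1$ and $h(z',\xi')\le H'$. The first inequality in (3.5) now passes to $k+1$ by convexity of $h$.

For the second, take any $w$ with $\|w\|\le R_{k+1}$ and write $w=w_k+d$. There are two cases.

If $\langle d,w_k\rangle<0$, then $k\ge1$ and $\langle d,e_k\rangle<0$. Therefore

$$H_k+\langle w,e_k\rangle\le H_k+R_k\|e_k\|\le E.$$

If $\langle d,w_k\rangle\ge0$, then $\|d\|^2\le R_{k+1}^2-R_k^2=t_k^2$. Substituting $e'=r-2w_k$ and using Lemma 3.1 a), we get

$$
\begin{aligned}
H'+\langle w,e'\rangle&=\tfrac12-\tfrac14\|r\|^2-R_k^2+\langle d,r\rangle-2\langle d,w_k\rangle\\
&\le\tfrac12-\tfrac14\|r\|^2+t_k\|r\|-R_k^2\ \le\ E.
\end{aligned}
$$

For $k=0$ only the second case occurs, and maximizing over $w$ gives $H'+R_1\|e'\|\le E$. For $k\ge1$ we have shown that

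$$\max_{\|w\|\le R_{k+1}}\ \min_{0\le\theta\le1}\ \Big\{(1-\theta)H_k+\theta H'+\langle w,(1-\theta)e_k+\theta e'\rangle\Big\}\le E.$$

The expression is affine in each variable, and $w$ may be restricted to the span of $e_k$ and $e'$. By the minimax theorem, the minimum in (3.3) is at most $E$. This proves (3.5), and (3.4) follows from $Y\le h$.

In particular, $z_n\in\operatorname{dom}g$ and $\xi_n\in\operatorname{dom}g^*$. If $\operatorname{diam}\operatorname{dom}g\le R_n$, then

$$Y(z_n,-z_n)=\sup_{x\in\operatorname{dom}g}\big\{g(z_n)-g(x)+\langle\xi_n-e_n,x-z_n\rangle\big\}\le Y(z_n,\xi_n)+R_n\|e_n\|\le E.$$

The last assertion follows by exchanging $g$ and $g^*$. □

Take $\varepsilon^2=2D^{2^{1-n}}+1$. Then $s_0=D^{2^{1-n}}$, and Lemma 3.1 c) gives $R_n\ge D$. This proves the upper bound in Theorem 2.2 (iii).

**Example 1.** For $\varepsilon=2$ we have $t_0=7/4$ and $t_{k+1}=t_k+t_k^2$. So $t_1,\dots,t_5$ are about $4.8$, $28$, $810$, $6.6\cdot10^5$ and $4.3\cdot10^{11}$. Since $R_6\ge t_5$, six calls suffice for $D\le4\cdot10^{11}$.

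**Remark 2.** Inequality (3.4) needs no boundedness assumption. It says that $z_n$ is an admissible approximation of $\operatorname{prox}_g(e_n)$, where $\|e_n\|\le E/R_n$. So for every $g$ we obtain an admissible point for a center whose distance from the requested one decays doubly exponentially in $n$.

## 4. Optimality of the conversion

Given finitely many pairs $(x_l,c_l)\in\mathcal H\times\mathbb R$, define their *hull* by

$$\varphi(x)=\min\Big\{\sum_l\theta_lc_l:\ \theta_l\ge0,\ \sum_l\theta_l=1,\ \sum_l\theta_lx_l=x\Big\}.$$

This function is proper, lower semicontinuous and convex, and its domain is the convex hull of the $x_l$. It satisfies

$$\varphi(x_l)\le c_l,\qquad\varphi^*(\xi)=\max_l\{\langle x_l,\xi\rangle-c_l\}. \tag{4.1}$$

**Theorem 4.1.** *Let $\varepsilon>1$, $n\ge0$, $\dim\mathcal H\ge2n+2$ and $D>R_n+7$. Consider any conversion making $n$ calls to a primal-dual solver, with arbitrary steps. There are a function $g$ with $\operatorname{diam}\operatorname{dom}g\le D$ and valid answers for which the output satisfies $Y(\hat z,-\hat z)\ge\varepsilon^2/2$.*

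*Proof.* We answer the calls $(u_i,\mu_i)$ one at a time and choose $g$ at the end.

After $k$ calls we have orthonormal vectors $b_1,\dots,b_k$, answers $(z_i,\xi_i)$, and numbers $\gamma_i,\gamma_i^*$. These numbers will bound $g(z_i)$ and $g^*(\xi_i)$ from above. Put

$$w_k=-\sum_{j=1}^kt_{j-1}b_j,\qquad K_k=\Big\{\sum_{j=1}^kc_jb_j:\ -t_{j-1}\le c_j\le\sigma_{j-1}\Big\}.$$

Then $w_k\in K_k$ and $\|w_k\|=R_k$. We maintain $z_i\in K_k$ and $\xi_i\in\operatorname{span}\{u_1,\dots,u_k,b_1,\dots,b_k\}$, together with the following inequalities for all $i,j\le k$:

$$\gamma_j+\gamma_i^*\ge\langle z_j,\xi_i\rangle, \tag{4.2}$$

$$\gamma_i+\gamma_i^*-\langle z_i,\xi_i\rangle+\frac{\|z_i+\mu_i\xi_i-u_i\|^2}{2\mu_i}\le\frac12, \tag{4.3}$$

$$\gamma_i\ge\langle w_k,z_i\rangle+E,\qquad\gamma_i^*\ge\langle w_k,\xi_i\rangle. \tag{4.4}$$

*The next answer.* Let $(u,\mu)=(u_{k+1},\mu_{k+1})$. Write $t=t_k$ and $\sigma=\sigma_k$, and set

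$$\alpha=\frac{\mu\sigma}{1+\mu},\qquad\beta=\frac{\sigma}{1+\mu}.$$

Then $\alpha+\beta=\sigma$ and $\alpha\beta\le\sigma^2/4\le1/4$.

Let $\varphi$ be the hull of the pairs $(z_i,\gamma_i)$, $i\le k$, and $(w_k,t\beta)$. Put $z=\operatorname{prox}_{\mu\varphi}(u)$ and $\xi=(u-z)/\mu$. Thus $z\in K_k$ and $\varphi(z)+\varphi^*(\xi)=\langle z,\xi\rangle$.

Choose a unit vector $b_{k+1}$ orthogonal to $u_1,\dots,u_{k+1},b_1,\dots,b_k$, and define

$$z_{k+1}=z+\alpha b_{k+1},\qquad\xi_{k+1}=\xi+\beta b_{k+1},$$

$$\gamma_{k+1}=\varphi(z)+\frac12-\frac{\sigma^2}4,\qquad\gamma_{k+1}^*=\varphi^*(\xi).$$

The conditions on $z_{k+1}$ and $\xi_{k+1}$ hold by construction. We check the three inequalities.

For $i\le k$, relations (4.1), (4.2) and (4.4) give $\varphi^*(\xi_i)\le\gamma_i^*$. Hence

$$\gamma_{k+1}+\gamma_i^*\ge\varphi(z)+\varphi^*(\xi_i)\ge\langle z_{k+1},\xi_i\rangle.$$

For $j\le k$, (4.1) gives $\gamma_j+\gamma_{k+1}^*\ge\langle z_j,\xi_{k+1}\rangle$. Also,

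$$\gamma_{k+1}+\gamma_{k+1}^*-\langle z_{k+1},\xi_{k+1}\rangle=\frac12-\frac{\sigma^2}4-\alpha\beta\ge0.$$

This proves (4.2).

The quadratic term in (4.3) equals $(\alpha+\mu\beta)^2/(2\mu)=2\alpha\beta$. So the left side of (4.3) is $\frac12-\frac{\sigma^2}4+\alpha\beta\le\frac12$.

For $i\le k$, replacing $w_k$ by $w_{k+1}$ does not affect (4.4). For the new index, (4.1) gives

$$\gamma_{k+1}^*\ge\langle w_k,\xi\rangle-t\beta=\langle w_{k+1},\xi_{k+1}\rangle.$$

By Lemma 3.1 a), $t\beta\le t\sigma\le E+R_k^2$. Thus (4.1) and (4.4) give $\varphi^*(w_k)\le\max\{-E,R_k^2-t\beta\}=R_k^2-t\beta$. Using Lemma 3.1 a) again,

$$\gamma_{k+1}\ge\langle w_k,z\rangle-R_k^2+t\beta+\frac12-\frac{\sigma^2}4=\langle w_k,z\rangle-t\alpha+E=\langle w_{k+1},z_{k+1}\rangle+E.$$

This completes the induction.

*The function.* Once $\hat z$ has been output, choose a unit vector $b$ orthogonal to $\hat z$ and to all the $u_i$ and $b_i$. For a small $\rho>0$, put $w=w_n+\rho b$. Let $g$ be the hull of the pairs $(z_i,\gamma_i)$, $i\le n$, and $(w,0)$.

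By (4.1), (4.2) and (4.4), we have $g(z_i)\le\gamma_i$ and $g^*(\xi_i)\le\gamma_i^*$. So (4.3) shows that every answer is valid for $g$.

Since $\sigma_j\le\min\{2t_j,1\}$, we have $(t_j+\sigma_j)^2\le t_j^2+4t_j$. Lemma 3.1 b) gives $\sum_{j<n}t_j\le\frac72R_n$. Therefore

$$(\operatorname{diam}K_n)^2\le R_n^2+14R_n\le(R_n+7)^2,$$

and $\operatorname{diam}\operatorname{dom}g\le D$ for small $\rho$.

If $\hat z\notin\operatorname{dom}g$, its gap is infinite. Otherwise, since $\hat z\perp b$, every representation of $\hat z$ gives zero weight to $w$. Then (4.4) implies $g(\hat z)\ge\langle w_n,\hat z\rangle+E$, and

$$Y(\hat z,-\hat z)\ge g(\hat z)-g(w)-\langle\hat z,w-\hat z\rangle\ge E+\|\hat z\|^2.\qquad\square$$

For $D>8$, take $\varepsilon^2=2(D-7)^{2^{1-n}}-1>1$. Lemma 3.1 c) gives $R_n<D-7$. This proves the lower bound in Theorem 2.2 (iii).

**Corollary 4.2.** *Let $\varepsilon>1$ and $D\ge11$. Let $n^*$ be the least $n$ with $R_n\ge D$, and suppose $\dim\mathcal H\ge2n^*$. Algorithm (3.3) reaches precision $\varepsilon$ with $n^*$ calls, and every conversion with that precision needs at least $n^*-1$ calls. Uniformly for $1<\varepsilon\le2$,*

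$$n^*=\log_2\frac1{\varepsilon^2-1}+\log_2\log D+O(1).$$

*Proof.* The first claim is Theorem 3.2. For the second, assume $n^*\ge2$ and put $n=n^*-2$. If $R_n<4$, then $R_n+7<D$. If $R_n\ge4$, then

$$R_n+7<R_n^2\le R_{n+1}<D.$$

By continuity, $R_n+7<D$ remains true after a small increase of $\varepsilon$. Theorem 4.1 then excludes precision $\varepsilon$ with $n$ calls.

For the estimate of $n^*$, note that $s_k$ doubles until it exceeds $1/4$. After a bounded number of further steps it lies between $2$ and an absolute constant. From then on we use $s_k^2\le s_{k+1}$ and $s_{k+1}+1\le(s_k+1)^2$. □

## 5. Conversion from a primal solver

### 5.1. Long steps and short moves

For $z\in\operatorname{dom}g$ and $\nu>0$, define

$$\Gamma_\nu(z)=\sup_{x\in\operatorname{dom}g}\Big\{g(z)-g(x)-\langle z,x-z\rangle-\frac{\|x-z\|^2}{2\nu}\Big\}\ge0.$$

For $\nu=1$ this is the error in the value of $\Phi_{0,1}$. If $\operatorname{diam}\operatorname{dom}g\le D$, then

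$$Y(z,-z)\le\Gamma_\nu(z)+\frac{D^2}{2\nu}. \tag{5.1}$$

We therefore try to increase $\nu$ while keeping $\Gamma_\nu$ small. Given steps $1=\mu_1<\mu_2<\cdots$ and tolerances $\delta_k$, set $z_0=0$. For $k\ge1$, let

$$
\left|\begin{aligned}
&z'=\text{answer at center }(1-\mu_k)z_{k-1},\text{ step }\mu_k\text{ and tolerance }\delta_k,\\
&z_k=z_{k-1}+(z'-z_{k-1})/\mu_k.
\end{aligned}\right. \tag{5.2}
$$

**Proposition 5.1.** *If $\operatorname{diam}\operatorname{dom}g\le D$, then for every $n\ge1$,*

$$Y(z_n,-z_n)\le\sum_{k=1}^n\delta_k\Big(1+\frac{\mu_{k+1}}{\mu_k}\Big)+\frac{D^2}{2\mu_{n+1}}.$$

*Proof.* Fix $k$. Write $z=z_{k-1}$, $\mu=\mu_k$, $\nu=\mu_{k+1}$, $d=z'-z$ and $\rho=1-1/\mu$. The center $u$ of the call satisfies $(u-z')/\mu=-z_k$, and $z'-z_k=\rho d$.

Let $x\in\operatorname{dom}g$ and $0<\theta\le1$. Compare the values of $\Phi_{u,\mu}$ at $z'$ and at $z'+\theta(x-z')$. By convexity of $g$,

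$$g(z')-g(x)-\langle z_k,x-z'\rangle\le\frac{\theta\|x-z'\|^2}{2\mu}+\frac{\delta_k}\theta. \tag{5.3}$$

For $k\ge2$ we have $z\in\operatorname{dom}g$ and $z_k=\rho z+(1-\rho)z'$, so

$$
\begin{aligned}
g(z_k)-g(z')-\langle z_k,z'-z_k\rangle&\le\rho\Big[g(z)-g(z')-\langle z,d\rangle-\frac{\|d\|^2}\mu\Big]\\
&\le\Gamma_\mu(z)-\frac{\rho\|d\|^2}{2\mu}.
\end{aligned}\tag{5.4}
$$

For $k=1$ we have $\rho=0$ and $z_1=z'$, so the left side of (5.4) vanishes.

Choose $\theta=\mu/(\mu+\nu)$. Convexity of the squared norm gives

$$\theta\|x-z'\|^2\le\frac\mu\nu\|x-z_k\|^2+\rho^2\|d\|^2.$$

Add (5.3) and (5.4), use $\rho^2\le\rho$, and take the supremum over $x$. This yields

$$\Gamma_{\mu_{k+1}}(z_k)\le\Gamma_{\mu_k}(z_{k-1})+\delta_k\Big(1+\frac{\mu_{k+1}}{\mu_k}\Big),$$

where the first term on the right is absent for $k=1$. Sum over $k$ and apply (5.1). □

Take $\delta_k=1/2$ and $\mu_k=M^{k-1}$, with $M=D^{2/(n+1)}$. Then

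$$2Y(z_n,-z_n)\le n+(n+1)M\le(2n+1)M,$$

which is the upper bound in Theorem 2.2 (ii). The upper bound in (i) is (1.3). It also follows from (5.3) with $k=1$ and $\theta=1/D$.

### 5.2. Lower bounds

*Proof of the lower bound in Theorem 2.2 (i).* Answer $0$ to every call. Then choose a unit vector $b$ orthogonal to all the centers and to $\hat z$. Let $g(tb)=-t$ for $0\le t\le D$, and $g=+\infty$ elsewhere.

For each center $u$,

$$\Phi_{u,1}(tb)-\Phi_{u,1}(0)=\frac{t^2}2-t\ge-\frac12,$$

so the answers are valid. Either $\hat z\notin\operatorname{dom}g$, or $\hat z=0$ and $Y(0,0)=D$. Hence $\varepsilon_n^2\ge2D$. □

With free steps we hide a distant vertex of the domain. A short step cannot detect it, and a long step is drawn to a nearer vertex of lower value.

*Proof of the lower bound in Theorem 2.2 (ii).* Put

$$M=(D^2/2)^{1/(n+1)}>1,\qquad c=\frac{M-1}{4n},\qquad c_l=c\Big(2-\frac{l-1}n\Big)\quad(1\le l\le n+1).$$

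At call $(u_k,\mu_k)$, choose a unit vector $b_k$ orthogonal to $u_1,\dots,u_k,b_1,\dots,b_{k-1}$, and set $x_k=M^{k/2}b_k$. Say that call $k$ is *long* if $\mu_k\ge nM^k/c$.

Let $g_k$ be the hull of $(0,0)$ and of the pairs $(x_l,-c_l)$ for long calls $l\le k$. Answer with the exact point $\operatorname{prox}_{\mu_kg_k}(u_k)$.

After the output, choose a unit vector $b_{n+1}$ orthogonal to $\hat z$ and to all previous $u_l$ and $b_l$. Set $x_{n+1}=M^{(n+1)/2}b_{n+1}$. Let $g$ be the hull of the pairs defining $g_n$ together with $(x_{n+1},-c_{n+1})$.

The domain of $g$ is a simplex of diameter at most $(2M^{n+1})^{1/2}=D$. On it, $g(\sum_l\theta_lx_l)=-\sum_l\theta_lc_l$. In particular, $g=g_k$ on $\operatorname{dom}g_k$.

We check that answer $k$ is valid. Write $\Phi=\Phi_{u_k,\mu_k}$. Take $x=\sum_l\theta_lx_l\in\operatorname{dom}g$, and put $x'=\sum_{l\le k}\theta_lx_l\in\operatorname{dom}g_k$. By orthogonality,

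$$\Phi(x)=\Phi(x')+\sum_{l>k}\Big(\frac{\theta_l^2M^l}{2\mu_k}-\theta_lc_l\Big). \tag{5.5}$$

If call $k$ is not long, the sum in (5.5) is at least

$$-\frac{\mu_k}2\sum_{l>k}\frac{4c^2}{M^l}\ge-\frac{2nc}{M-1}=-\frac12.$$

If call $k$ is long, put $\theta=\sum_{l>k}\theta_l$. Then $x'+\theta x_k\in\operatorname{dom}g_k$, and

$$\Phi(x'+\theta x_k)=\Phi(x')-\theta c_k+\frac{\theta(2\theta_k+\theta)M^k}{2\mu_k}\le\Phi(x')-\theta c_{k+1}\le\Phi(x).$$

In both cases the minimum of $\Phi$ over $\operatorname{dom}g_k$ exceeds $\min\Phi$ by at most $1/2$, as required.

Finally, suppose $\hat z\in\operatorname{dom}g$, since otherwise its gap is infinite. Then $\hat z=\sum_{l\le n}\theta_lx_l$. Testing the gap at $x_{n+1}$ gives

$$Y(\hat z,-\hat z)\ge c_{n+1}+\sum_{l\le n}\big(\theta_l^2M^l-\theta_lc_l\big)\ge c-\frac{c^2}{M-1}\ge\frac34c.$$

Hence $\varepsilon_n^2\ge3(M-1)/(8n)$. This completes the proof of Theorem 2.2. □

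## 6. Consequences for the nested algorithm

We return to general $y$, $\lambda$ and $\eta$, and use the following case of [21, Theorem 4.4]. Suppose that $f$ is convex with $L$-Lipschitz gradient and that $F=f+g$ has a minimizer. Run FISTA with a constant step $\lambda\le1/L$, using admissible proximal points of precision $\varepsilon_k=O(k^{-q})$ with $q>3/2$. Then $F(x_k)-\min F=O(1/k^2)$.

**Corollary 6.1.** *In this setting, assume that $\operatorname{dom}g$ or $\operatorname{dom}g^*$ is bounded. Suppose that at outer iteration $k$ a primal-dual solver is called with step $\lambda$ and tolerance $(k+1)^{-2q}$, where $q>3/2$. Then $O(\log\log k)$ calls at iteration $k$, combined by (3.3), suffice for the rate $O(1/k^2)$.*

*Proof.* Put $\eta_k=\sqrt{2\lambda}\,(k+1)^{-q}$ and $\varepsilon_k=\sqrt5\,\eta_k$. Let $D$ bound $\operatorname{diam}\operatorname{dom}g$ or $\lambda\operatorname{diam}\operatorname{dom}g^*$. In (3.2) we have $s_0=2$, so $R_n\ge2^{2^{n-1}}$. Theorem 3.2 applies as soon as $2^{n-1}\ge\log_2(D/\eta_k)$. □

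With a single call per iteration, the route through (1.3) would require tolerances of order $k^{-4q}$.

The next result concerns solvers for which only a dual rate is known.

**Corollary 6.2.** *Let $\lambda\operatorname{diam}\operatorname{dom}g^*\le D$ and $p>0$. Suppose that a dual solver needs at most $1+C(\mu/\delta)^{1/p}$ iterations, for every center, every step $\mu\le\lambda$ and every tolerance $\delta>0$. Then an admissible point of precision $\varepsilon$ can be computed in at most*

$$n+\frac{C}{2^{1/p}-1}\Big(\frac{80\lambda^2}{\varepsilon^2}\Big)^{1/p}$$

*iterations of the solver, where $n$ is the least positive integer with $4^n\ge2D^2/\varepsilon^2$.*

*Proof.* Apply (5.2) to $g^*$, as in Remark 1. Explicitly, put

$$\xi_0=0,\qquad\theta_k=4^{1-k},\qquad\delta_k=\frac{2^{-k}\varepsilon^2}{20\lambda}.$$

Call the solver at center $y-(1-\theta_k)\lambda\xi_{k-1}$, with step $\theta_k\lambda$ and tolerance $\delta_k$. If it returns $\xi'$, set $\xi_k=(1-\theta_k)\xi_{k-1}+\theta_k\xi'$. Proposition 5.1 gives

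$$Y(y-\lambda\xi_n,\xi_n)\le5\sum_{k=1}^n\delta_k+\frac{D^2}{2\lambda\,4^n}\le\frac{\varepsilon^2}{2\lambda}.$$

Thus $y-\lambda\xi_n$ is admissible. Since $\theta_k\lambda/\delta_k=80\cdot2^{-k}\lambda^2/\varepsilon^2$, summing the costs proves the bound. □

For a dual rate $j^{-p}$, the estimate of [21, Theorem 6.1] gives $O(\varepsilon^{-4/p})$ inner iterations. Corollary 6.2 gives $O(\varepsilon^{-2/p})$. Over $N$ outer iterations with $\varepsilon_k=k^{-q}$, the total falls from $O(N^{1+4q/p})$ to $O(N^{1+2q/p})$. For accelerated gradient solvers, such a gain also follows from methods designed to make the gradient mapping small [12, 10]. Corollary 6.2 uses nothing about the solver except its rate.
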